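\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,stmaryrd}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\TV}{\mathbb V}

\title{A Short Proof of the Inner Bound for\\ Secure Strong Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the inner bound of Cervia, Bassi, and Skoglund for strong coordination over a discrete memoryless wiretap channel under strong secrecy. We give a short, self-contained proof of the whole bound, boundary included. As in the original scheme, the alphabets are finite and both terminals may randomize privately. The encoder and the decoder sample from two posteriors of one distribution. A pointwise inequality then reduces encoding, decoding, and secrecy to three instances of the same expectation, which we bound by Jensen's inequality. No coding theorem is invoked.
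\end{abstract}

\section{Introduction}

Strong coordination asks two separated nodes to produce actions whose joint law is close in total variation to a prescribed i.i.d.\ law~\cite{cuff}. The problem has been extended to noisy channels~\cite{haddadpour,cervia17} and to noiseless links watched by an adversary~\cite{satpathy}. Cervia, Bassi, and Skoglund~\cite{cbs} treat noise and secrecy together: the nodes share a key and a wiretap channel, and their actions must stay hidden from the eavesdropper. The main theorem of~\cite{cbs} is an inner bound in which the advantage of the legitimate channel lowers the required key rate.

Its proof, like that of the multi-terminal extension in~\cite{ramachandran}, uses the output statistics of random binning~\cite{osrb}. Related problems have been handled with random codebooks, by combining soft covering with channel decoding~\cite{obead,ahlgren}. Both methods draw on two kinds of coding theorem, one to approximate a distribution and one to control a decoding error, and then transfer the conclusions from an idealized system to the real one.

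Here we show that one elementary estimate is enough. When both terminals sample from posteriors of the idealized system, Bayes' rule bounds the real law from below, point by point. The cost of decoding then appears as a conditional entropy, and the computation that gives soft covering bounds this entropy as well.

Section~\ref{sec:prel} fixes the notation and states the only lemma. Section~\ref{sec:model} gives the model and the theorem, and explains what the argument owes to earlier work. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prel}

All alphabets are finite, logarithms are natural, and rates are in nats. We write $\TV$ for the total variation distance (half the $\ell_1$ distance), $\D$ for the Kullback--Leibler divergence, and $h$ for the binary entropy. The symbol $\delta(n)$ stands for any quantity that is at most $e^{-\alpha n}$ for some $\alpha>0$ and all large $n$. The letters $b,u,v,w,x,y,z$ denote sequences of length $n$, to which a single-letter law $\bar P$ is extended memorylessly; for instance, $\bar P(u|w)=\prod_t \bar P_{U|W}(u_t|w_t)$.

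Besides Jensen's inequality and the basic properties of entropy and mutual information~\cite{ct}, we use three textbook facts:
\begin{itemize}
\item Pinsker's inequality, $\TV(P,Q)\le\sqrt{\D(Q\|P)/2}$;
\item Fano's inequality, $H(T|T')\le h(p)+p\log|\mathcal T|$ for $T,T'\in\mathcal T$ and $p=\mathbb P\{T\ne T'\}$;
\item two laws at distance $\theta$ in total variation have a coupling whose components differ with probability $\theta$.
\end{itemize}

\begin{lem}[Random codebooks]\label{lem:code}
Fix $\bar P_{WB}$ and positive integers $N=N(n)$ with $\frac1n\log N\to R$. Draw $W^n(1),\dots,W^n(N)$ independently from $\bar P_W^{\otimes n}$, and let $(J,B^n)$ have the law $Q(j,b)=\frac1N\bar P(b|W^n(j))$. Then, on average over the codebook,
\begin{align}
\E\,\D(Q_{B^n}\|\bar P_B^{\otimes n})&\le\delta(n) &&\text{if } R>I(W;B),\label{eq:above}\\
\E\,H_Q(J|B^n)&\le\delta(n) &&\text{if } R<I(W;B).\label{eq:below}
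\end{align}
\end{lem}

Both statements are classical in content. Section~\ref{sec:prooflem} proves them together.

\section{System Model and Main Result}\label{sec:model}

\subsection{System Model}

The model is that of~\cite{cbs}. A source emits $U^n\sim\bar P_U^{\otimes n}$. The encoder and the decoder share a key $C$ of rate $R_0\ge0$, uniform on $\llbracket 1,\lfloor e^{nR_0}\rfloor\rrbracket$ and independent of $U^n$. From $(U^n,C)$ the encoder produces the input $X^n$ of a memoryless channel $\bar P_{YZ|X}$. From $(Y^n,C)$ the decoder produces $V^n$. The eavesdropper sees only $Z^n$. A \emph{code} is a pair of kernels $(P_{X^n|U^nC},P_{V^n|Y^nC})$, and $P$ denotes the joint law it induces.

\begin{defi}[Secure strong coordination]
A pair $(\bar P_{V|U},R_0)$ is \emph{achievable} if some sequence of codes with key rate $R_0$ satisfies
\begin{equation}\label{eq:goal}
\TV(P_{U^nV^n},\bar P_{UV}^{\otimes n})\to0,\qquad I(U^nV^n;Z^n)\to0 .
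\end{equation}
We write $\mathcal S$ for the closure of the set of such pairs.
\end{defi}

\begin{rem}
In~\cite{cbs} the encoder and the decoder are written as maps, but the scheme there samples privately at both terminals~\cite[Eq.~(6b)]{cbs}. The theorem requires this reading. Indeed, if $U,Y,Z$ are constant and $V$ is a fair bit, the bound below allows $R_0=0$. A deterministic decoder then has at most $e^{nR_0}$ outputs, so it needs $R_0\ge H(V)$.
\end{rem}

\subsection{Main Result}

\begin{theo}[{\cite[Thm.~1]{cbs}}]\label{thm}
Let $W_1$ and $W_2$ be auxiliary variables on finite alphabets, with laws $\bar P_U\bar P_{W_1|U}\bar P_{V|W_1}$ and $\bar P_{W_2X}\bar P_{YZ|X}$. If $R_0\ge0$ and
\begin{gather}
I(W_1;U)\le I(W_2;Y),\label{eq:c1}\\
R_0\ge I(UV;W_1)-\big[I(W_2;Y)-I(W_2;Z)\big],\label{eq:c2}
\end{gather}
then $(\bar P_{V|U},R_0)\in\mathcal S$.
\end{theo}
\begin{IEEEproof}
See Section~\ref{sec:proofthm}.
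\end{IEEEproof}

\begin{rem}
The region $\mathcal S_{\text{in}}$ of~\cite{cbs} consists of these pairs under the further restrictions $|\mathcal W_1|\le|\mathcal U\times\mathcal V|+1$ and $|\mathcal W_2|\le|\mathcal X|+1$, which we do not need. Hence $\mathcal S_{\text{in}}\subseteq\mathcal S$. Taking $W_2=X$ gives the achievability part of~\cite[Cor.~1]{cbs}. The converse part of that corollary is a separate statement and is not treated here.
\end{rem}

\subsection{Comparison with Previous Results}

The proof in~\cite{cbs} imports from~\cite{cervia17} a scheme with two random binnings, a Slepian--Wolf decoder, and additional shared randomness. It removes the additional randomness by an extraction lemma and a conditioning argument, and then eliminates its rate. None of these steps occurs below.

The codebook method is closer to ours. It was applied to coordination over noisy channels in~\cite{obead}, and recently, with a likelihood encoder, to secure rate--distortion--perception coding over a broadcast channel in~\cite{ahlgren}. Adapted to Theorem~\ref{thm}, it calls for a soft covering theorem and a channel coding theorem, each with an exponential bound. It also needs one comparison to restore the true source law and another to replace the transmitted index by the decoded one. In our proof, the two theorems become the one computation of Section~\ref{sec:prooflem}, and the two comparisons become inequality~\eqref{eq:point}. There are no typical sets, thresholds, or decoding error events.

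The contribution is this shortening; the individual devices are known.
\begin{itemize}
\item The likelihood encoder and the idealized law are from Cuff~\cite{cuff}; see also~\cite{song}.
\item Yassaee, Aref, and Gohari~\cite{yag} sample at both terminals, keep only the correctly decoded term, and apply Jensen's inequality to bound a probability of success. We use their idea to bound a divergence. A related approach based on fidelity is due to Yassaee~\cite{fidelity}.
\item The Jensen step for~\eqref{eq:above} is that of Hayashi~\cite{hayashi} and of Hou and Kramer~\cite[Eq.~(9)]{hou}.
\item Taking $W_1$ and $W_2$ independent, so that coordinating $Z^n$ yields secrecy, comes from~\cite{cbs,cervia20}. Passing from exponentially small distance to small mutual information is due to Csisz\'ar~\cite{csiszar}; we derive it by coupling, as in~\cite{zhang}.
\end{itemize}

\section{Proofs}\label{sec:proofs}

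\subsection{Proof of Lemma~\ref{lem:code}}\label{sec:prooflem}

Draw the codebook, then $(J,B^n)\sim Q$, and put
\[
L_j=\frac{\bar P(B^n|W^n(j))}{\bar P(B^n)},\qquad L=L_J,\qquad S=\sum_{j=1}^N L_j .
\]
The pair $(W^n(J),B^n)$ has law $\bar P_{WB}^{\otimes n}$, so $L$ is a product of $n$ independent copies of the positive variable $\ell=\bar P(B|W)/\bar P(B)$. Since $Q(B^n)/\bar P(B^n)=S/N$ and $Q(J|B^n)=L/S$, the left sides of~\eqref{eq:above} and~\eqref{eq:below} are
\[
\E\log(S/N)\qquad\text{and}\qquad\E\log(S/L).
\]
Given $(J,W^n(J),B^n)$, every other codeword still has law $\bar P_W^{\otimes n}$. Each $L_j$ with $j\ne J$ thus has conditional mean $1$, and $S$ has conditional mean at most $L+N$. By Jensen's inequality, the two expectations are at most
\begin{equation}\label{eq:jensen}
\E\log\big(1+(L/N)^{\pm1}\big)\le\frac1s\Big(N^{\mp s/n}\,\E\,\ell^{\pm s}\Big)^{n},
\end{equation}
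with the upper signs for~\eqref{eq:above} and the lower signs for~\eqref{eq:below}. Here $0<s\le1$, and we used $s\log(1+r)\le\log(1+r^s)\le r^s$ for $r\ge0$.

The base of the power in~\eqref{eq:jensen} converges to $\varphi(\pm s)$, where $\varphi(t)=e^{-tR}\,\E\,\ell^{t}$. As $\varphi(0)=1$ and $\varphi'(0)=I(W;B)-R$, in either case $\varphi(\pm s)<1$ for a small fixed $s$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proofthm}

\subsubsection{Rate constraints}
Let $\bar P$ make $(U,W_1,V)$ independent of $(W_2,X,Y,Z)$, and set $W=(W_1,W_2)$ and $A=(U,V,Z)$. Then~\eqref{eq:c1} and~\eqref{eq:c2} read $I(W;U)\le I(W;Y)$ and $I(W;A)\le I(W;Y)+R_0$. Until the last step, assume that both are strict. Any $R$ slightly below $I(W;Y)$ then satisfies
\begin{equation}\label{eq:rates}
I(W;U)<R<I(W;Y),\quad I(W;A)<R+R_0 .
\end{equation}
Put $K=\lfloor e^{nR_0}\rfloor$ and $N=\lfloor e^{nR}\rfloor$.

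\vspace{1.5mm}
\subsubsection{Coding scheme}
Draw codewords $w_{cm}$, for $c\in\llbracket1,K\rrbracket$ and $m\in\llbracket1,N\rrbracket$, independently from $\bar P_W^{\otimes n}$. Given the codebook, define a law on $\omega=(c,m,u,v,y,z)$ by
\[
Q(\omega)=\frac1{KN}\,\bar P(u|w_{cm})\,\bar P(y,z|w_{cm})\,\bar P(v|w_{cm}).
\]
\begin{itemize}
\item The encoder sees $(c,u)$, draws $m$ from $Q_{M|CU^n}(\cdot|c,u)$, and sends $x\sim\bar P(x|w_{cm})$.
\item The decoder sees $(c,y)$, draws $\hat m$ from $Q_{M|CY^n}(\cdot|c,y)$, and outputs $v\sim\bar P(v|w_{c\hat m})$.
\end{itemize}
An undefined posterior is taken to be uniform. This code induces the law
\begin{multline*}
P(\omega)=\frac1K\,\bar P(u)\,Q(m|c,u)\,\bar P(y,z|w_{cm})\\
\times\sum\nolimits_{\hat m}Q(\hat m|c,y)\,\bar P(v|w_{c\hat m}).
\end{multline*}

\subsubsection{Strong coordination of $(U^n,V^n,Z^n)$}
Suppose that $Q(\omega)>0$. Keep only the term $\hat m=m$, and substitute Bayes' rule $Q(m|c,u)=\bar P(u|w_{cm})/(NQ(u|c))$. This gives
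\begin{equation}\label{eq:point}
\frac{Q(\omega)}{P(\omega)}\le\frac{Q(u|c)}{\bar P(u)}\cdot\frac1{Q(m|c,y)} .
\end{equation}
Let $\theta=\TV(P_{A^n},\bar P_A^{\otimes n})$. Then
\begin{align}
\theta^2&\overset{(a)}{\le}\D(Q\|P)+\D(Q_{A^n}\|\bar P_A^{\otimes n})\nonumber\\
&\overset{(b)}{\le}\frac1K\sum_{c}\D(Q_{U^n|C=c}\|\bar P_U^{\otimes n})+H_Q(M|CY^n)\nonumber\\
&\qquad+\D(Q_{A^n}\|\bar P_A^{\otimes n}),\label{eq:three}
\end{align}
where $(a)$ follows from $\theta\le\TV(P,Q)+\TV(Q_{A^n},\bar P_A^{\otimes n})$, the bound $(p+q)^2\le2p^2+2q^2$, and Pinsker's inequality; and $(b)$ follows by averaging the logarithm of~\eqref{eq:point} under $Q$.

Apply Lemma~\ref{lem:code} to each row $c$ of the codebook with $B=U$ and with $B=Y$, and to the whole codebook with $B=A$. By the three inequalities in~\eqref{eq:rates}, each of the three terms in~\eqref{eq:three} has mean at most $\delta(n)$. For every $n$, fix a codebook for which their sum does not exceed its mean. Then $\theta\le\delta(n)$, and marginalizing over $Z^n$ gives the first condition in~\eqref{eq:goal}.

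\vspace{1.5mm}
\subsubsection{Strong secrecy}
Couple $A^n\sim P_{A^n}$ with $\bar A^n\sim\bar P_A^{\otimes n}$ so that they differ with probability $\theta$, and take $n$ large enough that $\theta\le1/2$. Let $T$ be any of $(U^n,V^n)$, $Z^n$, and $A^n$, and let $\bar T$ be the corresponding part of $\bar A^n$. By Fano's inequality,
\begin{align*}
|H(T)-H(\bar T)|&\le\max\{H(T|\bar T),H(\bar T|T)\}\\
&\le h(\theta)+n\theta\log|\mathcal A| ,
\end{align*}
where $\mathcal A=\mathcal U\times\mathcal V\times\mathcal Z$. Now $I(U^nV^n;Z^n)=H(U^nV^n)+H(Z^n)-H(A^n)$, and the same expression vanishes for $\bar A^n$ because $\bar P_A=\bar P_{UV}\bar P_Z$. Therefore
\[
I(U^nV^n;Z^n)\le3h(\theta)+3n\theta\log|\mathcal A|\le\delta(n),
\]
which is the second condition in~\eqref{eq:goal}.

\vspace{1.5mm}
\subsubsection{Boundary points}
We now allow equality in~\eqref{eq:c1} and~\eqref{eq:c2}. If $I(W_1;U)=0$, then $U$ and $V$ are independent. The encoder sends a fixed word, the decoder draws $V^n\sim\bar P_V^{\otimes n}$ privately, and both quantities in~\eqref{eq:goal} are zero.

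Otherwise, fix $R_0'>R_0$ and replace $\bar P_{W_1|U}$ by $(1-\varepsilon)\bar P_{W_1|U}+\varepsilon\bar P_{W_1}$, keeping $\bar P_{V|W_1}$. Mutual information is convex in the channel, so the new value of $I(W_1;U)$ is at most $1-\varepsilon$ times the old one, and~\eqref{eq:c1} becomes strict. By continuity, \eqref{eq:c2} holds strictly with $R_0'$ for small $\varepsilon>0$. The perturbed target is therefore achievable at rate $R_0'$. Letting $\varepsilon\to0$ and then $R_0'\to R_0$ gives $(\bar P_{V|U},R_0)\in\mathcal S$, since $\mathcal S$ is closed. \hfill\IEEEQED

\begin{rem}[Speed of convergence]
When~\eqref{eq:c1} and~\eqref{eq:c2} are strict, the proof shows that both quantities in~\eqref{eq:goal} vanish exponentially in $n$, as they do for the scheme of~\cite{cbs}.
\end{rem}

\begin{thebibliography}{18}

\bibitem{cuff}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.

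\bibitem{haddadpour}
F.~Haddadpour, M.~H. Yassaee, S.~Beigi, A.~Gohari, and M.~R. Aref, ``Simulation of a channel with another channel,'' arXiv:1305.5901.

\bibitem{cervia17}
G.~Cervia, L.~Luzzi, M.~Le~Treust, and M.~R. Bloch, ``Strong coordination of signals and actions over noisy channels,'' in \emph{Proc. IEEE ISIT}, 2017, pp.~2835--2839.

\bibitem{satpathy}
S.~Satpathy and P.~Cuff, ``Secure cascade channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, pp.~6081--6094, 2016.

\bibitem{cbs}
G.~Cervia, G.~Bassi, and M.~Skoglund, ``Secure strong coordination,'' arXiv:2009.01572, 2020.

\bibitem{ramachandran}
V.~Ramachandran, T.~J. Oechtering, and M.~Skoglund, ``Multi-terminal strong coordination subject to secrecy constraints,'' arXiv:2411.14123, 2024.

\bibitem{osrb}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6760--6786, 2014.

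\bibitem{obead}
S.~A. Obead, B.~N. Vellambi, and J.~Kliewer, ``Strong coordination over noisy channels,'' arXiv:1808.05475, 2018.

\bibitem{ahlgren}
G.~{\AA}hlgren and O.~G\"unl\"u, ``Secure rate-distortion-perception: A randomized distributed function computation (RDFC) approach for realism,'' arXiv:2604.20245, 2026.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{song}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1836--1849, 2016.

\bibitem{yag}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1303.0696.

\bibitem{fidelity}
M.~H. Yassaee, ``One-shot achievability via fidelity,'' in \emph{Proc. IEEE ISIT}, 2015.

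\bibitem{hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1562--1575, 2006.

\bibitem{hou}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{cervia20}
G.~Cervia, L.~Luzzi, M.~Le~Treust, and M.~R. Bloch, ``Strong coordination of signals and actions over noisy channels with two-sided state information,'' \emph{IEEE Trans. Inf. Theory}, 2020; arXiv:1801.10543.

\bibitem{csiszar}
I.~Csisz\'ar, ``Almost independence and secrecy capacity,'' \emph{Probl. Inf. Transm.}, vol.~32, no.~1, 1996.

\bibitem{zhang}
Z.~Zhang, ``Estimating mutual information via Kolmogorov distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, pp.~3280--3282, 2007.

\end{thebibliography}

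\end{document}
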